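\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Recovering Bias-Free Latent Variables from\\Anonymous Labelers with Nonlinear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model can be debiased by training it only on the latent variables that all human labelers rely on. Existing identifiability results for these variables use the reward function of each labeler, whereas preference datasets usually pool comparisons without recording who made them. We ask whether the shared variables survive this pooling, allowing an arbitrary encoder and nonlinear rewards. We show that they are encoded in the linear dependencies of the table of win rates. Under a completeness condition, two texts agree on the variables common to all maximal labeler supports exactly when their rows are joined by a chain of minimal dependencies. The condition holds for broad classes of generic populations with one answer per labeler, and it needs no genericity if a labeler answers the same question twice. The restriction to maximal supports is necessary: on finite latent spaces, no fixed number of answers per labeler removes it. For discrete latent variables and supports of bounded size, a spectral method recovers the shared variables of a random sample of texts exactly, using polynomially many texts and comparisons.
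\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning from human feedback (RLHF) fits a reward model to comparisons made by human labelers \citep{ouyang}. Some labelers are swayed by length, others by flattery, and the reward model inherits these biases. \citet{ng} proposed to first recover the bias-free latent variables of a text and then train the reward model on them. When no surrogate for the spurious variables is observed, they use the diversity of the labelers: everyone relies on the bias-free variables, while each spurious variable is ignored by someone. Their Theorem~2 identifies the shared variables when rewards are linear and the reward distribution of each labeler is known at every text.

This is far more information than a preference dataset contains. Typically a labeler contributes a few binary answers, and the answers are pooled. Pooling is known to conceal much of the heterogeneity of a population \citep{siththaranjan,chidambaram,ge}. Recent results for nonlinear sparse models \citep{tasksparsity,zheng} do not help here, because they also observe the tasks or outputs separately. \emph{Can we learn what all labelers have in common without learning the reward of any one of them?}

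An example suggests how. Suppose that some labelers attend to quality and length, and the others to quality and flattery. Take four responses $T_{00},T_{01},T_{10},T_{11}$ of the same quality, indexed by length and flattery. Whatever the rewards are, the pooled probability $P$ of beating an opponent $T'$ satisfies
\begin{equation}\label{eq:example}
P(T_{00},T')+P(T_{11},T')=P(T_{01},T')+P(T_{10},T')\qquad\text{for all }T'.
\end{equation}
This relation ties four rows of the table together. Because everyone attends to quality, every relation forced by the supports splits into separate relations, one for each level of quality. If there are no accidental relations, quality can therefore be read from the table.

In this work, we develop this observation into an identifiability theory and an algorithm. Call the set of variables on which a labeler relies their \emph{support}. Our contributions are as follows:
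\begin{itemize}
\item We give an explicit description, in terms of pooled data, of the variables common to all inclusion-maximal supports. It needs no linearity, smoothness, or knowledge of the supports (Theorem~\ref{thm:main}).
\item We rule out accidental relations for every population satisfying a weak condition on ties when each labeler gives two answers (Theorem~\ref{thm:two}), and for generic finite panels when each answer is recorded alone (Theorem~\ref{thm:one}).
\item We prove that, on finite latent spaces, no fixed number of answers per labeler identifies the intersection of all supports when it is nonempty and smaller than that of the maximal ones (Theorem~\ref{thm:impossible}).
\item We give a spectral method with a finite-sample guarantee of exact recovery. For supports of bounded size, its cost is polynomial in the number of latent variables, although the number of latent states is exponential (Theorem~\ref{thm:algorithm}).
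\end{itemize}

\section{Preliminaries}
\paragraph{Debiasing without a Surrogate.}
In the model of \citet{ng}, a text $T$ has latent variables $Z=h(T)$, and a labeler with support $A$ has mean reward $WZ_A$. Their Assumption~A5 states that, within each support, $Wv\neq0$ almost surely for every fixed $v\neq0$. Building on \citet{lachapelle}, they fit a sparse predictor for every labeler and intersect the fitted supports. The intersection gives the bias-free variables $Z_C$ if $C$ lies in every support and no other index does.

\paragraph{Anonymous Feedback.}
We use the model of \citet{bradley}: a labeler whose rewards for two texts are $a$ and $a'$ prefers the first with probability $\sigma(a-a')$, where $\sigma(s)=1/(1+e^{-s})$. Answers are independent given the labeler. With \emph{$q$ answers per labeler}, each record consists of $q$ comparisons made by one randomly drawn labeler, and different records cannot be linked. Ordinary pooled data have $q=1$.

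\section{Identifiability Theory}
We first show how a pooled table determines the shared variables when it has no accidental relations (Section~\ref{sec:table}). We then study how many answers per labeler this requires (Section~\ref{sec:answers}). A variable is \emph{identifiable} if any two models that satisfy the stated assumptions and produce the same data agree on it up to a bijection.

\subsection{From Pooled Comparisons to Shared Latent Variables}\label{sec:table}
\paragraph{Formulation.}
Let $\cT$ be any set of texts that can be compared, such as the responses to a prompt. An unknown map $h$ sends $\cT$ onto $\cZ=\cZ_1\times\dots\times\cZ_n$, where each $\cZ_j$ is a set with at least two elements. We write $Z=h(T)$ and $Z'=h(T')$. The latent variables may be discrete or continuous, and may be statistically dependent.

A labeler is a random pair $(A,r)$, drawn independently of the texts shown, with a nonempty support $A\subseteq[n]$ and a reward $r:\cZ_A\to\R$. We consider two tables:
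\begin{equation}\label{eq:model}
P(T,T')=\E\,\sigma\big(r(Z_A)-r(Z'_A)\big)
\quad\text{and}\quad
Q(T,T')=\E\,\sigma'\big(r(Z_A)-r(Z'_A)\big).
\end{equation}
The win rate $P$ needs one answer per labeler. Since $\sigma'(s)=\sigma(s)\sigma(-s)$, the entry $Q(T,T')$ is the probability that a labeler who is asked twice first prefers $T$ and then $T'$.

Let $\cA$ be the family of supports of positive probability, and let $\cA^*$ consist of its inclusion-maximal members. Define
\[
B=\bigcap_{A\in\cA}A\quad\text{and}\quad B^*=\bigcap_{A\in\cA^*}A\supseteq B.
\]
Let $V$ be the space of functions of the form $\sum_{A\in\cA}f_A(Z_A)$. It contains all columns of $P$ and $Q$.

A \emph{contrast} is a finitely supported function $c:\cT\to\R$. Its marginal on $A$ is $c_A(x)=\sum_{T:\,h(T)_A=x}c(T)$. For a table $M\in\{P,Q\}$, we call $c$
\begin{itemize}
\item \emph{balanced} if $c_A=0$ for all $A\in\cA$, or equivalently if $c$ annihilates $V$;
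\item \emph{null} if $\sum_Tc(T)M(T,T')=0$ for all $T'$.
\end{itemize}
Balanced contrasts are null, as in \eqref{eq:example}. Whether a contrast is null can be decided from the table alone.

\paragraph{Theory.}
The shared variables are identified whenever the converse holds.

\begin{theorem}[Identifiability of $Z_{B^*}$ from a Pooled Table]\label{thm:main}
Let $M$ be one of the tables in \eqref{eq:model}, and assume:
\begin{itemize}
\item A1 (Completeness): Every null contrast is balanced.
\end{itemize}
Then $Z_{B^*}$ is identifiable from $M$. More precisely:
\begin{enumerate}
\item[(i)] A map $f:\cT\to\R$ is a function of $Z_{B^*}$ if and only if the pointwise product $fc$ is null for every null contrast $c$.
\item[(ii)] Join two texts when they lie in a common minimal linearly dependent set of rows of $M$. The connected components of this graph are the level sets of $Z_{B^*}$.
\end{enumerate}
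\end{theorem}

Appendix~\ref{app:main} contains the proof. For each variable outside $B^*$, it constructs a higher-dimensional version of \eqref{eq:example} in which that variable changes. Such alternating contrasts are familiar from hierarchical models of contingency tables \citep{hosten,bernstein}, where the coordinates are given. Here we use them to find unknown coordinates. Neither description involves $n$, the supports, or their sizes.

\subsection{The Number of Answers Needed from Each Labeler}\label{sec:answers}
\paragraph{Formulation.}
Assumption A1 concerns the pooled table, and we now derive it from conditions on the labelers. The difficulty is that labelers can cancel one another. For example, if $(A,r)$ and $(A,-r)$ have the same law, then $P\equiv1/2$ and nothing is identifiable from it. Besides general populations, we consider \emph{panels}, which consist of finitely many labelers $(A_k,r_k)$ with fixed probabilities $p_k>0$. The learner is not told the size or composition of the panel.

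\paragraph{Theory.}
Repeating the question eliminates cancellation.

\begin{theorem}[Completeness: Two Answers]\label{thm:two}
Assume:
\begin{itemize}
\item A2 (Ties can be broken): For every $A\in\cA^*$ and every finite $F\subseteq\cZ_A$, with positive probability the labeler has support $A$ and a reward that is injective on $F$.
\end{itemize}
Then $Q$ satisfies A1.
\end{theorem}

The proof, in Appendix~\ref{app:two}, uses the positive definiteness of the logistic density. In the linear model, Assumption~A5 of \citet{ng} implies A2. On a countable latent space, one injective reward per maximal support also implies it.

This argument is unavailable for $P$, since $P-1/2$ is skew-symmetric. Nevertheless, cancellation is exceptional.

\begin{theorem}[Completeness: One Answer]\label{thm:one}
Draw the rewards of a panel at random, in either of the following settings.
\begin{enumerate}
\item[(a)] $\cZ$ is finite or countable, $|\cZ_{B^*}|$ is even or infinite, and every finite collection of the values $r_k(x)$ has a joint density.
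\item[(b)] Each $\cZ_j$ is an open interval, and each $A\in\cA^*$ is the support of at least $2|A|+1$ labelers. The rewards are independent Gaussian processes with $C^1$ means and covariance $e^{-\|x-x'\|^2/2}$.
\end{enumerate}
Then the table $P$ of the resulting panel satisfies A1 almost surely.
\end{theorem}

We prove this in Appendix~\ref{app:one}. Part~(a) needs only one labeler per maximal support. It pairs up the values of $Z_{B^*}$ to expose a positive semidefinite block inside the skew-symmetric table. Part~(b) is a dimension count, and its conclusion holds simultaneously for all contrasts on the continuum.

The parity condition in (a) cannot simply be deleted: Appendix~\ref{app:odd} gives supports with $|\cZ_{B^*}|=3$ for which $P$ never satisfies A1. Identifiability then persists in a less constructive form.

\begin{proposition}[One Answer, Any Parity]\label{prop:odd}
Let $\cT$ be finite, and let the reward values of a panel have a joint density. Almost surely, every model that reproduces $P$ and minimizes $\dim\hat V$ among such models has $\hat Z_{\hat B^*}$ equal to $Z_{B^*}$ up to a bijection.
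\end{proposition}

These results recover $Z_{B^*}$, whereas \citet{ng} recover $Z_B$ from individually observed linear rewards. The difference is unavoidable, and it is not caused by exceptional populations. For finite $\cZ$, call a population \emph{diffuse} if, given each $A\in\cA$, the reward has an everywhere positive density on $\R^{\cZ_A}$. Diffuse populations satisfy A2.

\begin{theorem}[Non-Identifiability beyond the Maximal Supports]\label{thm:impossible}
Let $\cZ$ be finite and $\emptyset\neq B\neq B^*$. For every diffuse population and every $q$, there are an encoder $\hat h$ onto $\cZ$ and a diffuse population with the same family $\cA$ such that:
\begin{enumerate}
\item[(i)] the answers of a labeler to any $q$ questions, even adaptively chosen ones, have the same law in both models;
\item[(ii)] $\hat Z_B$ is not a function of $Z_B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:impossible}. The data give finitely many moments of the population, and a group with a large support can reproduce the contribution of a group whose support it contains. Combining the theorems gives the following answer to our question.

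\begin{corollary}[Identifiability of $Z_C$]\label{cor}
Suppose that $B=C\neq\emptyset$, so that the bias-free variables are exactly those shared by all labelers.
\begin{enumerate}
\item[(1)] If each spurious variable is missing from some maximal support, then $Z_C$ is identifiable from two answers per labeler under A2, and from one answer for almost every panel in Theorem~\ref{thm:one}.
\item[(2)] Otherwise, if $\cZ$ is finite and the population is diffuse, then $Z_C$ is not identifiable from any fixed number of answers per labeler, even when $\cA$ is known.
\end{enumerate}
\end{corollary}

Indeed, the hypothesis of (1) says that $B^*=C$. For diffuse populations it is thus necessary and sufficient. It allows labelers with no bias at all, but it fails if one support contains all the others and includes a spurious variable.

\section{Reward Modeling}\label{sec:method}
We now turn Theorem~\ref{thm:main} into a replacement for the first stage of the two-stage approach of \citet{ng}. The whole table is too large to observe, and a random sample of texts need not contain any quadruple like that in \eqref{eq:example}. We show that a polynomial sample still contains enough linear relations.

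\paragraph{Stage 1: Estimating the Shared Latent Variables.}
Choose $M\in\{P,Q\}$ and parameters $N,m,\lambda,\gamma$.
\begin{enumerate}
\item Draw independent texts $T_1,\dots,T_N$ from a common distribution.
\item Estimate each $M(T_i,T_{i'})$ by its frequency in $m$ fresh records, obtaining an $N\times N$ matrix $\hat M$.
\item Let $\hat\Pi$ be the orthogonal projection onto the left singular vectors of $\hat M$ with singular value above $\lambda/2$.
\item Join $i$ and $i'$ if $|\hat\Pi_{ii'}|>\gamma/2$, and return the connected components.
\end{enumerate}
The matrix $\hat\Pi$ is the shape interaction matrix that \citet{costeira} introduced for motion segmentation. The procedure never inspects the content of a text.

To state the guarantee for finite $\cZ$, fix a base value $0$ in each $\cZ_j$. A \emph{monomial} of degree $|J|$ is a function $\one[z_J=x]$, where $x\in\cZ_J$ has no zero entry. The monomials with $J$ contained in some support form a basis of $V$; collect them in a vector $\chi(z)$. By \eqref{eq:model}, there is a unique square matrix $H$ with
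\[
M(T,T')=\chi(Z)^\top H\chi(Z').
\]
Assumption A1 says exactly that $H$ is invertible. Let $\kappa\in(0,1]$ be a lower bound on its smallest singular value.

\begin{theorem}[Exact Recovery from Finitely Many Comparisons]\label{thm:algorithm}
Let $\cZ$ be finite. Assume A1 and:
\begin{itemize}
\item A3 (Sparse labelers): $|A|\le d$ for all $A\in\cA$.
\item A4 (Overlap): The law of $Z$ is positive on $\cZ$, and $\mathbb P(Z_j=x\mid Z_{[n]\setminus\{j\}})\ge\alpha$ for all $j$ and $x\in\cZ_j$.
\end{itemize}
Given $n,d,\alpha,\kappa$ and $\delta\in(0,1)$, the parameters can be chosen so that Stage~1 uses $N=(n/\alpha)^{O(d^2)}\log(2/\delta)$ texts and $N^{O(1)}\kappa^{-2}$ records. With probability at least $1-\delta$, it returns exactly the partition of the sample by the value of $Z_{B^*}$.

Moreover, suppose that each maximal support has probability at least $p$ and that, given this support, $r=r^0+s\xi$. Here $s>0$, $r^0$ has any law, and $\xi$ is an independent table of independent standard Gaussians. Then $Q$ satisfies A1, and one may take $\kappa=p\,\rho(s)(\alpha^2/n)^d$, where $\rho(s)>0$ depends only on $s$.
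\end{theorem}

Appendix~\ref{app:algorithm} gives the parameters and the proof. The main step shows that no level set is split. If multiplication by the indicator of a set of sampled texts nearly preserves $V$, then a quantitative form of Theorem~\ref{thm:main}(i) forces that set to be a union of level sets.

\paragraph{Stage 2: Learning the Reward Model.}
In case~(1) of Corollary~\ref{cor}, the component labels equal $Z_C$ on the sample up to renaming, and a Bradley--Terry model can be fitted to them. The labels can also supervise an encoder for new texts. The accuracy of such an encoder depends on the learnability of $h$, about which we have assumed nothing.

\section{Conclusion}
The latent variables shared by all maximal labeler supports can be recovered from pooled comparisons, without identifying any labeler or restricting the rewards to be linear. One answer per labeler suffices for generic panels, and two suffice whenever ties can be broken. The results are theoretical, and we have not optimized the polynomial in Theorem~\ref{thm:algorithm}. The impossibility theorem and the finite-sample guarantee are proved only for finite latent spaces; their continuous analogues remain open.

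\newpage
\appendix
\section{Extended Discussion of Related Works}
\subsection{Preference Learning from Anonymous Labelers}
\citet{siththaranjan} describe how a single reward model aggregates hidden heterogeneity, and \citet{chidambaram} show that binary comparisons can fail to identify it. The closest work on anonymous feedback is that of \citet{ge}. For linear rewards on a known embedding, they prove that one comparison per voter identifies the odd moments of the population, and that two identify its law. Repeated questions are used by \citet{saravanan} to separate disagreement from noise, and by \citet{aiyer} to rank by average utility. In our setting the representation is the unknown, and we recover its shared part even when, as Theorem~\ref{thm:impossible} illustrates, the data do not determine the population.

\subsection{Identification of Shared Latent Variables}
\citet{lachapelle} and \citet{ng} use sparse linear tasks. The preprint \citet{tasksparsity} treats nonlinear tasks under an anchor assumption, and \citet{zheng} identify intersections of supports through Jacobian sparsity. These approaches count the variables used by each task or output, which requires telling the tasks or outputs apart. Describing a common variable by connected components goes back to \citet{gacs}, who observe the separate views. Our graph is instead built from the linear relations of their pooled table.

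Several tools in our proofs are classical. Alternating contrasts, and the block structure created by a variable that lies in every maximal margin, are standard for hierarchical models \citep{hosten,bernstein}. The Fourier argument for Theorem~\ref{thm:two} is the usual one for characteristic kernels \citep{sriperumbudur}. The dimension count follows \citet{sauer}, and $2|A|+1$ is the number that appears in Kolmogorov's superposition theorem and in the separation of measures \citep{sternfeld}. Bounding top-degree coefficients under A4 follows the approach of \citet{klivans}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Technical Lemmas}
Call $J\subseteq[n]$ a \emph{face} if it is contained in a member of $\cA$. A contrast is balanced if and only if its marginals on the maximal supports vanish. In that case its marginal on every face vanishes, including its total mass.

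\begin{lemma}\label{lem:box}
Let $z,z'\in\cZ$ differ only in a coordinate $j\notin B^*$. There is a minimal non-face $J\ni j$, with $|J|\le1+\max_{A\in\cA}|A|$. Form a box containing $z$ and $z'$ by allowing two values for each coordinate in $J$ and fixing the other coordinates. Give its corners alternating signs $\pm1$. The resulting contrast on $\cZ$ is balanced, and every balanced contrast supported on the corners is a multiple of it.
\end{lemma}
\begin{proof}
Choose $A\in\cA^*$ with $j\notin A$. By maximality, $A\cup\{j\}$ is not a face. Any minimal non-face $J$ inside it must contain $j$. Every support omits some $i\in J$, and pairing the corners along coordinate $i$ cancels the marginal on that support. Conversely, $J\setminus\{i\}$ is a face for each $i\in J$. A balanced contrast on the corners therefore has opposite values at the two ends of every edge.
\end{proof}

Since $h$ is onto, we can regard this as a contrast on $\cT$ by choosing one text at each corner. The texts at $z$ and $z'$ may be prescribed.

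\begin{lemma}\label{lem:multiplier}
A map $f:\cT\to\R$ is a function of $Z_{B^*}$ if and only if $fc$ is balanced for every balanced $c$.
\end{lemma}
\begin{proof}
If $f=\phi(Z_{B^*})$ and $A\in\cA^*$, then $(fc)_A(x)=\phi(x_{B^*})c_A(x)=0$.

Conversely, suppose that $f$ preserves balance. If $T\ne T'$ and $h(T)=h(T')$, then $c=\delta_T-\delta_{T'}$ is balanced. The total mass of $fc$ vanishes, so $f(T)=f(T')$. If $h(T)$ and $h(T')$ differ only in some $j\notin B^*$, take $c$ from Lemma~\ref{lem:box}. The marginal of $fc$ on the face $J\setminus\{j\}$, evaluated at $h(T)_{J\setminus\{j\}}$, is $\pm(f(T)-f(T'))$. Again $f(T)=f(T')$. Any two texts with the same $Z_{B^*}$ are connected by steps of these two kinds.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
Under A1, null and balanced contrasts coincide, so (i) is Lemma~\ref{lem:multiplier}. By (i), the restriction of a null contrast to a level set of $Z_{B^*}$ is null. Hence each minimal dependent set of rows lies in one level set.

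For the converse, no single row is zero, since the entries of $M$ are positive. Two distinct texts with the same $Z$ therefore form a minimal dependent set. By Lemma~\ref{lem:box}, two texts that differ only in a coordinate outside $B^*$ also lie in a minimal dependent set. These steps connect each level set, which proves (ii). The graph in (ii) depends only on $M$, so $Z_{B^*}$ is identifiable.
\end{proof}

\section{Proofs of Completeness}
Both tables factor through $h$. In proving Theorems~\ref{thm:two} and~\ref{thm:one}, we may therefore push contrasts forward and take $\cT=\cZ$. We write $r(z)$ for $r(z_A)$, and $r_*c=\sum_zc(z)\delta_{r(z)}$.

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
\begin{proof}
The logistic density $\sigma'$ has characteristic function $\pi t/\sinh(\pi t)$. Thus $\sigma'(s)=\int e^{\mathrm its}w(t)\,dt$ with $w(t)=t/(2\sinh\pi t)>0$, and every contrast satisfies
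\begin{equation}\label{eq:fourier}
\sum_{z,z'}c(z)c(z')Q(z,z')=\E\int\Big|\sum_zc(z)e^{\mathrm itr(z)}\Big|^2w(t)\,dt.
\end{equation}
If $c$ is null, the left side vanishes, and so $r_*c=0$ almost surely. Fix $A\in\cA^*$. By A2, this identity holds for some labeler with support $A$ whose reward is injective on the finite set where $c_A\neq0$. Hence $c_A=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
\begin{proof}[Proof of (a)]
First let $\cZ$ be finite. The columns of $P$ lie in $V$, so A1 is equivalent to $\operatorname{rank}P\ge\dim V$. The minors of $P$ are real analytic in the reward values, and a nonzero analytic function vanishes only on a null set. It therefore suffices to find one choice of rewards with this rank.

As $|\cZ_{B^*}|$ is even, we can split its elements into pairs. Write $z=(\bar z,\epsilon)$, where $\bar z$ records the pair containing $z_{B^*}$ and the coordinates outside $B^*$, while $\epsilon\in\{0,1\}$ selects the member of the pair. For maximal $A$ we have, correspondingly, $z_A=(\bar z_A,\epsilon)$.

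Give reward zero to the labelers with non-maximal supports. For the others, set $r_k=t\,g_k(\bar z_{A_k})+\epsilon$ with $g_k$ injective. Put $\tau=\sigma(1)-1/2>0$, so that $\sigma(\epsilon-\epsilon')=1/2+\tau(\epsilon-\epsilon')$. As $t\to\infty$, the table converges to
\[
P_\infty(z,z')=S(\bar z,\bar z')+\tau(\epsilon-\epsilon')\Gamma(\bar z,\bar z'),
\qquad
\Gamma(\bar z,\bar z')=\sum_{k:\,A_k\in\cA^*}p_k\one[\bar z_{A_k}=\bar z'_{A_k}],
\]
where each column of $S$ is a sum of functions of the $\bar z_A$, $A\in\cA^*$. For a row vector $u$ indexed by $\bar z$, we have $u\Gamma u^\top=\sum_{k:\,A_k\in\cA^*}p_k\|u_{A_k}\|_2^2$. Thus $u\Gamma=0$ implies that all these marginals vanish, and hence that $uS=0$.

Let $c=(c_0,c_1)$, split according to $\epsilon$, satisfy $cP_\infty=0$. The columns with $\epsilon'=0$ and $\epsilon'=1$ give
\[
(c_0+c_1)S+\tau c_1\Gamma=0\quad\text{and}\quad(c_0+c_1)S-\tau c_0\Gamma=0.
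\]
Subtracting yields $(c_0+c_1)\Gamma=0$. Then $(c_0+c_1)S=0$, so $c_0\Gamma=c_1\Gamma=0$ and $c$ is balanced. It follows that $\operatorname{rank}P_\infty\ge\dim V$, and the same holds for $P$ when $t$ is large.

If $\cZ$ is countable, every contrast is supported in a finite product subset whose projection on $B^*$ has even size. There are countably many such subsets, and almost surely the finite case applies to all of them.
\end{proof}

For part (b) we use a standard dimension count.

\begin{lemma}\label{lem:count}
Let $\Phi(x,\theta)\in\R^e$ be $C^1$ on an open subset of $\R^v\times\R^{v'}$, with $e>v$. For almost every $\theta$, there is no $x$ such that $\Phi(x,\theta)=0$ and $\partial_\theta\Phi(x,\theta)$ has rank $e$.
\end{lemma}
\begin{proof}
Such pairs $(x,\theta)$, if any exist, form a $C^1$ manifold of dimension $v+v'-e<v'$. Its projection to $\R^{v'}$ has measure zero.
\end{proof}

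\begin{proof}[Proof of (b)]
Represent the rewards as
\[
r_k(x)=\E r_k(x)+e^{-\|x\|^2/2}\sum_\beta\xi_{k,\beta}\,x^\beta/\sqrt{\beta!},
\]
with independent standard Gaussian coefficients indexed by multi-indices $\beta$. The series is almost surely entire. For a given $L$, condition on the coefficients with $|\beta|\ge L$ and collect the others in $\theta$. Then $\theta$ has a density, and the rewards are jointly $C^1$ in $(x,\theta)$. By polynomial interpolation, $\theta$ can change the values of any one reward at any $L$ distinct points independently, leaving the other rewards unchanged. Below we take $L$ large enough for each of countably many cases.

\emph{Step 1: almost surely, every null contrast has $(r_k)_*c=0$ for all $k$.}
Consider contrasts $c=\sum_{i=1}^Nc_i\delta_{z_i}$ for a fixed $N$. They have $v=N(n+1)$ real parameters. Put $e=v+1$, and fix $e+3N$ opponents $y_l$, any two of which differ in every coordinate. Almost surely, each reward takes distinct values on them. Define
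\[
f_k(s)=\sum_ic_i\,\sigma(r_k(z_i)-s)=\sum_i\frac{c_i\exp(r_k(z_i))}{\exp(r_k(z_i))+\exp(s)}.
\]
A null contrast satisfies $\Phi_l:=\sum_kp_kf_k(r_k(y_l))=0$ for every $l$.

Suppose that $(r_k)_*c\ne0$. As a rational function of $\exp(s)$, the function $f_k$ then has a pole. It is therefore nonconstant, and $f_k'$ has at most $2N-2$ real zeros. At most $N$ opponents agree with some $z_i$ on $A_k$. Hence we can choose $e$ opponents that agree with no $z_i$ on $A_k$ and satisfy $f_k'(r_k(y_l))\neq0$.

Perturb $r_k$ at one chosen $y_l$ while fixing its values at the other chosen opponents and at all $z_i$. Among the chosen equations this changes only $\Phi_l$, at the nonzero rate $p_kf_k'(r_k(y_l))$. These equations thus have rank $e>v$ in $\theta$. Lemma~\ref{lem:count}, with a union over $N$, $k$ and the choice of opponents, proves the claim.

\emph{Step 2: almost surely, every contrast with $(r_k)_*c=0$ for all $k$ is balanced.}
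Suppose that, for some maximal $A$, the marginal $c_A$ is nonzero exactly at distinct points $x_1,\dots,x_N$, with $N\geq 1$. Each labeler with support $A$ partitions these points by reward. No class is a singleton, since $c_A$ sums to zero on each class. Equating each point's reward with that of a representative of its class gives at least $N/2$ equations, which are independent in $\theta$. The labelers with support $A$ together give at least
\[
(2|A|+1)N/2>|A|N
\]
independent equations in the $|A|N$ coordinates of the points. Lemma~\ref{lem:count}, with a union over $A$, $N$ and the partitions, shows that this has probability zero.
\end{proof}

\subsection{The Parity Obstruction and Proof of Proposition~\ref{prop:odd}}\label{app:odd}
Let $Z_1$ take three values, let $Z_2,\dots,Z_5\in\{0,1\}$, and take the supports $\{1,j\}$ for $2\le j\le5$. The three functions $\one[z_1=b]$ and the twelve functions $\one[z_1=b]z_j$ form a basis of $V$. Expand $P$ in this basis in both arguments. The $12\times12$ block of coefficients is block diagonal, with four skew-symmetric $3\times3$ blocks, so its rank is at most $8$. Consequently $\operatorname{rank}P\le8+3+3<15=\dim V$, and A1 fails for every population with these supports.

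\begin{proof}[Proof of Proposition~\ref{prop:odd}]
For any model, $\hat V$ is a sum of spaces, each consisting of the functions that are constant on the cells of some partition of $\cT$. There are finitely many possibilities for $\hat V$, and all contain the constants.

Fix one that does not contain $V$. It omits some indicator $\one[Z_{A_k}=x]$. Give labeler $k$ this indicator as reward, and give the other labelers reward zero. Each column of $P$ is then a constant plus a nonzero multiple of the indicator, so it lies outside $\hat V$. By analyticity, for almost all rewards some column of $P$ lies outside $\hat V$.

Thus, almost surely, every model that reproduces $P$ has $\hat V\supseteq V$, and those of minimal dimension have $\hat V=V$. They have the same balanced contrasts as the true model. Applying Lemma~\ref{lem:multiplier} to both models completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:impossible}}\label{app:impossible}
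\begin{proof}
For a reward $r$, viewed as a function on $\cZ$, let $\Psi(r)$ be the vector of products $\prod_{l=1}^q\sigma(r(z_l)-r(z_l'))$ over all sequences of $q$ ordered pairs. This is a bounded continuous map into a finite-dimensional space. Its population mean determines the probability of every transcript of $q$ answers, whether or not the questions are adaptive.

For $A\in\cA^*$, let $K_A$ be the closed convex hull of $\Psi(\R^{\cZ_A})$. Let $K_A^\circ$ be the set of means of $\Psi$ under everywhere positive densities on $\R^{\cZ_A}$. We claim that $K_A^\circ$ is the relative interior of $K_A$.

The set $K_A^\circ$ is convex, and narrow Gaussian densities show that its closure is $K_A$. A convex set and its closure have the same relative interior \citep[Theorem~6.3]{rockafellar}, so $K_A^\circ$ contains the relative interior of $K_A$. Suppose that a point of $K_A^\circ$ lay on the relative boundary. Some affine function $\ell$, nonnegative and not identically zero on $K_A$, would vanish at that point. Then $\ell\circ\Psi=0$ almost everywhere, and everywhere by continuity. This forces $\ell=0$ on $K_A$, a contradiction.

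We now build the second model. Choose $b\in B$ and $j\in B^*\setminus B$. Let $\psi:\cZ\to\cZ$ exchange two fixed values of $z_b$ when $z_j$ takes one fixed value, and do nothing otherwise. Set $\hat h=\psi\circ h$. Changing $Z_j$ alone can change $\hat Z_b$, which proves (ii). Every maximal support $A$ contains $b$ and $j$, so $Z_A$ and $\hat Z_A$ determine each other. Reward tables on them differ only by a permutation of entries.

Assign each non-maximal support to one maximal support containing it. Fix $A\in\cA^*$, and consider the subpopulation whose support is $A$ or is assigned to $A$. If nothing is assigned to $A$, keep its rewards unchanged as functions of the text. Otherwise, let $x$ be its mean of $\Psi$. This is a convex combination of points of $K_A$ with positive weight on a point of $K_A^\circ$, so $x\in K_A^\circ$.

Create a new labeler by choosing one of the assigned supports $A'$ uniformly and drawing a standard Gaussian reward table on $\hat Z_{A'}$. Such a reward is a function of $Z_A$, so the resulting mean $y$ of $\Psi$ belongs to $K_A$. For small $\eta>0$,
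\[
x'=\frac{x-\eta y}{1-\eta}\in K_A^\circ.
\]
Replace the subpopulation by a fraction $\eta$ of the new labelers and a fraction $1-\eta$ with support $A$, drawn from a positive density under which $\Psi$ has mean $x'$. Its total probability and its mean of $\Psi$ are unchanged. Doing this for every maximal support gives a diffuse population with support family $\cA$ in the coordinates $\hat Z$, and proves (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
Assumption A4 implies $|\cZ_j|\le1/\alpha$, so there are at most $(n/\alpha)^k$ monomials of degree at most $k$. Set
\begin{gather*}
D=(n/\alpha)^{2d},\qquad \Lambda=8(1+D\alpha^{-2d})^{2d},\qquad
N=\Big\lceil\tfrac{\Lambda}{2}\big(D\log(3\Lambda)+\log(2/\delta)\big)\Big\rceil,\\
\lambda=\frac{\kappa}{4^dD\Lambda^2},\qquad
\gamma=\frac1{2^{d+3}n\Lambda N},\qquad
m=\Big\lceil\frac{32N^2}{\lambda^2\gamma^2}\log\frac{4N^2}{\delta}\Big\rceil.
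\end{gather*}
Both $N$ and the number $N^2m$ of records satisfy the stated bounds. Write $z_i=h(T_i)$.

\subsection{Technical Lemma}
The monomials form a basis of the functions on $\cZ$. The coefficient of $\one[z_J=x]$ in $f$ is the alternating sum of $f$ over the box $\prod_{j\in J}\{0,x_j\}$, with the other coordinates set to $0$. In particular, its absolute value is at most $2^{|J|}\|f\|_\infty$. If $f$ has degree at most $|J|$, the alternating sum equals this coefficient for every setting of the other coordinates, because it annihilates all other monomials of degree at most $|J|$.

\begin{lemma}\label{lem:norm}
With probability at least $1-\delta/2$, every $f$ of degree at most $2d$ satisfies
\begin{equation}\label{eq:norm}
\|f\|_\infty\le\Lambda\max_{i\le N}|f(z_i)|.
\end{equation}
\end{lemma}
\begin{proof}
By A4 and the chain rule, $\mathbb P(Z_J=x\mid Z_{[n]\setminus J})\ge\alpha^{|J|}$. Let $f$ have degree at most $k\le2d$. By the preceding observation, each coefficient of degree $k$ is at most $\alpha^{-k}\E|f(Z)|$ in absolute value. The part of degree $k$ thus has supremum norm at most $u\,\E|f(Z)|$, where $u=D\alpha^{-2d}$. The remainder has mean absolute value at most $(1+u)\E|f(Z)|$.

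Let $L_k$ be the best constant in $\|f\|_\infty\le L_k\E|f(Z)|$ for degree at most $k$. We have $L_0=1$, and we have just shown that $1+L_k\le(1+u)(1+L_{k-1})$. Hence $L_{2d}\le\Lambda/4$. If $f$ has degree at most $2d$ and $\|f\|_\infty=1$, it follows that $\mathbb P(|f(Z)|\ge2/\Lambda)\ge2/\Lambda$.

The unit sphere of this space, in the supremum norm, has a $1/\Lambda$-net of size at most $(3\Lambda)^D$. Except with probability $(3\Lambda)^De^{-2N/\Lambda}\le\delta/2$, each element of the net has absolute value at least $2/\Lambda$ at some sample point. Every element of the sphere then has absolute value at least $1/\Lambda$ at some sample point.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
Condition on a sample satisfying \eqref{eq:norm}. Let $X$ have rows $\chi(z_i)^\top$, and let $\Pi$ be the orthogonal projection onto its column space. This space is the restriction of $V$ to the sample.

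\emph{Step 1: estimating $\Pi$.}
For $f=\chi^\top a$, the coefficient bound and \eqref{eq:norm} give
\[
\|a\|_2\le2^d\sqrt D\,\|f\|_\infty\le2^d\sqrt D\,\Lambda\|Xa\|_2.
\]
The sampled table $M_N=XHX^\top$ therefore has the same column space as $X$, and its nonzero singular values are at least $\lambda$. By Hoeffding's inequality, with probability at least $1-\delta/2$ every entry of $\hat M-M_N$ is at most $\lambda\gamma/(8N)$ in absolute value. On this event its operator norm is at most $\lambda\gamma/8<\lambda/2$, so $\hat\Pi$ and $\Pi$ have equal rank by Weyl's inequality.

Let $U\Sigma\tilde U^\top$ be the retained part of the singular value decomposition of $\hat M$. Since $(I-\Pi)M_N=0$,
\[
(I-\Pi)U=(I-\Pi)(\hat M-M_N)\tilde U\Sigma^{-1}.
\]
For orthogonal projections of equal rank, $\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|$. We conclude that $\|\hat\Pi-\Pi\|\le\gamma/4$.

\emph{Step 2: different level sets are not joined.}
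Multiplication by the indicator of a level set of $Z_{B^*}$ preserves $V$. On the sample it is a symmetric operator preserving the range of $\Pi$, so it commutes with $\Pi$. Thus $\Pi_{ii'}=0$ when $z_i$ and $z_{i'}$ lie in different level sets. By Step~1, the algorithm draws no edge between them.

\emph{Step 3: no level set is split.}
Let $E\subseteq[N]$ be a returned component. By Step~1, $|\Pi_{ii'}|\le\gamma$ whenever exactly one of $i,i'$ lies in $E$. For $g\in V$ with $\|g\|_\infty\le1$, let $f_g\in V$ be the function whose restriction to the sample is $\Pi(\one_Eg)$. Since $\Pi g=g$ on the sample,
\begin{equation}\label{eq:commutator}
|f_g(z_i)-\one_E(i)g(z_i)|=\Big|\sum_{i'}\Pi_{ii'}\big(\one_E(i')-\one_E(i)\big)g(z_{i'})\Big|\le N\gamma.
\end{equation}
Let $f$ be the function obtained for $g\equiv1$. The function $fg-f_g$ has degree at most $2d$, and by \eqref{eq:commutator} it is at most $2N\gamma$ in absolute value on the sample. Hence \eqref{eq:norm} gives $\|fg-f_g\|_\infty\le2\Lambda N\gamma$ on all of $\cZ$.

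Let $z,z'\in\cZ$ differ only in a coordinate $j\notin B^*$; they need not be sample points. Take $J$ and the box from Lemma~\ref{lem:box}, and put $g(y)=\one[y_{J\setminus\{j\}}=z_{J\setminus\{j\}}]$. This function lies in $V$ because $J\setminus\{j\}$ is a face. The alternating sum of $f_g$ over the box is zero, while that of $fg$ is $\pm(f(z)-f(z'))$. The box has at most $2^{d+1}$ corners, so
\[
|f(z)-f(z')|\le2^{d+2}\Lambda N\gamma.
\]
Two sample points $z_i,z_{i'}$ in the same level set are connected in $\cZ$ by at most $n$ such changes. Using \eqref{eq:commutator} at both ends, we obtain
\[
|\one_E(i)-\one_E(i')|\le(2+2^{d+2}n\Lambda)N\gamma<1.
\]
Thus $E$ contains both points or neither. Together with Step~2, this proves exact recovery with probability at least $1-\delta$.

\emph{Step 4: the bound on $\kappa$.}
Let $M=Q$, so that $H$ is symmetric. Given a vector $a$, choose a contrast $c$ on $\cZ$ with $\sum_zc(z)\chi(z)=a$. Then $a^\top Ha$ is the left side of \eqref{eq:fourier}. Choose a maximal support $A$ containing the variables of a monomial at which $a$ has its largest absolute entry. Since $|\cZ_A|\le\alpha^{-d}$,
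\[
\|c_A\|_2^2\ge\alpha^d\|c_A\|_1^2\ge\alpha^d\|a\|_\infty^2\ge(\alpha^2/n)^d\|a\|_2^2.
\]
Given the support $A$ and $r^0$, the variables $e^{\mathrm itr(x)}$, $x\in\cZ_A$, are independent, each with variance $1-e^{-s^2t^2}$. A second moment is at least the variance, so \eqref{eq:fourier} gives
\[
a^\top Ha\ge p\,\rho(s)\|c_A\|_2^2,\qquad\text{where}\quad\rho(s)=\int(1-e^{-s^2t^2})w(t)\,dt\in(0,1/4).
\]
Hence the smallest eigenvalue of $H$ is at least $p\,\rho(s)(\alpha^2/n)^d$.
\end{proof}

\end{document}
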